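# Escape Rates of the Auxiliary Principle Method on Convex and Uniformly Prox-Regular Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the iterates of the implicit auxiliary principle (proximal) method escape when a variational inequality has no solution. Assume that the operator is continuous and pseudomonotone, and that the step lengths stay between two positive constants. On any closed set, the iterates reach a distance of order at least $\sqrt n$ within $n$ steps. We prove that on a convex subset of $\mathbb R^d$ they reach the distance $n^{1/2+c}$ for infinitely many $n$, where $c>0$ depends only on $d$, and that the best such $c$ is $O(\log d/d)$. This gain is lost on uniformly prox-regular sets. For every $\varepsilon>0$, we construct a smooth uniformly prox-regular curve in $\mathbb R^4$ and a Lipschitz pseudomonotone operator on it with exact proximal iterates of size $O(\sqrt n\log^{1+\varepsilon}n)$. Hence the least escape exponent on such sets is exactly $1/2$ in every dimension $d\ge4$. A discrete version of the example satisfies every hypothesis, except solvability, of Balooee's convergence theorem for the implicit method for regularized nonconvex mixed variational inequalities.

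**Keywords** Nonconvex variational inequalities · Auxiliary principle technique · Prox-regularity · Pseudomonotonicity · Rate of escape · Lower bounds

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 49J40 · 65K15

## 1 Introduction

Since the work of Stampacchia [1], variational inequalities have been a common language for problems in mechanics, optimization and economics [2]. Many methods for solving them come from the auxiliary principle technique [3], whose implicit form is the proximal point method [4].

Uniformly prox-regular sets [5,6] share many local properties of convex sets, and much work has been done to carry iterative methods over to them; see, for example, [7]. Noor [8] proposed a proximal scheme for pseudomonotone operators on such sets. Balooee [9] found errors in its analysis and introduced the regularized nonconvex mixed variational inequality. He proved that the corresponding implicit method converges in finite dimensions under continuity and a suitable form of pseudomonotonicity, provided that a solution exists [9, Theorem 3.1].

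We ask what remains when the last hypothesis is dropped. For monotone operators on convex sets the answer is classical: the iterates $u_n$ are unbounded [4], and $\|u_n\|/n$ tends to the limiting step length [10,11]. This rests on the firm nonexpansiveness of the resolvent, which pseudomonotonicity does not provide. The analyses for nonmonotone operators in [12–14] measure progress by the distance to a solution of the problem or of its dual, so they give no rate of escape.

This paper has two aims. Both concern the method without the regularizing term (Algorithm 3.1 for problem (2) below), with a continuous pseudomonotone operator and step lengths between two positive constants. An elementary estimate shows that the escape exponent $\limsup\log\|u_n\|/\log n$ is then at least $1/2$ on every closed set. Let $\kappa_{\rm c}(d)$ and $\kappa_{\rm p}(d)$ denote its infimum over convex and over uniformly prox-regular subsets of $\mathbb R^d$, respectively. The first aim is to show that convexity forces a polynomial gain in every finite dimension:
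$$\frac12<\kappa_{\rm c}(d)\quad\text{for all }d,\qquad \kappa_{\rm c}(d)\le\frac12+O\Big(\frac{\log d}{d}\Big)\quad\text{as }d\to\infty .$$
The second is to show that prox-regularity gives no such gain:
$$\kappa_{\rm p}(d)=\frac12\quad\text{for all }d\ge4 .$$
The exponent $1/2$ is also sharp, for $d\ge4$, in the mixed setting of [9, Theorem 3.1].

Several of our tools have precedents. Two-index comparisons of implicit schemes are standard for accretive operators [15]. Steps that solve the problem on a ball appear, for minimization, in [16]. The outward parts of our examples behave like self-contracted curves [17], and Theorem 4.2 uses Minty's correspondence between monotone and nonexpansive maps [18]. The main new ingredients are Proposition 3.2, by which closeness to a subspace persists on convex sets, and Example 4.1, in which the iterates repeatedly move far from a subspace in order to spiral back to it.

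## 2 Preliminaries and Basic Facts

Throughout, $K$ is a nonempty closed subset of $\mathbb R^d$, $B(x,R)$ is a closed ball, and $B(R)=B(0,R)$.

**Definition 2.1** The *proximal normal cone* $N_K^P(u)$ consists of the vectors $\xi$ such that $u$ is a nearest point of $K$ to $u+\alpha\xi$ for some $\alpha>0$. The set $K$ is *uniformly $r$-prox-regular* iff
$$\langle\xi,v-u\rangle\le\frac{\|\xi\|}{2r}\|v-u\|^2,\qquad\forall u,v\in K,\ \xi\in N_K^P(u).$$

**Definition 2.2** A bifunction $F:K\times K\to\mathbb R$ vanishing on the diagonal is *pseudomonotone* iff $F(u,v)\ge0$ implies $F(v,u)\le0$. An operator $T:K\to\mathbb R^d$ is *pseudomonotone* iff the bifunction $\langle Tu,v-u\rangle$ is.

In particular, at least one of $F(u,v)$ and $F(v,u)$ is nonpositive. We use three classical results.

**Lemma 2.1** *Let $C\subset\mathbb R^d$ be nonempty, compact and convex.*

(a) [19] *If $T:C\to\mathbb R^d$ is continuous, then some $u\in C$ satisfies $\langle Tu,v-u\rangle\ge0$ for all $v\in C$.*

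(b) [20] *A set-valued map of $C$ into itself with closed graph and nonempty convex values has a fixed point.*

(c) [21] *A nonexpansive map from any subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

The next two lemmas concern finite sequences of points.

**Lemma 2.2** *Let $x_0,\dots,x_n\in\mathbb R^d$ and $c>0$. Suppose that, for all $1\le i,j\le n$, the inequality
$$\|x_i-x_j\|^2\le\|x_{i-1}-x_j\|^2-c\|x_i-x_{i-1}\|^2$$
holds either as written or with $i$ and $j$ exchanged. Then $c\sum_{i=1}^n\|x_i-x_{i-1}\|^2\le\max_j\|x_j-x_0\|^2$.*

*Proof* Start from the pair $(n,n)$ and repeatedly lower by one an index for which the inequality holds. Stop when one index is zero. That index has passed through $n,\dots,1$, so adding the inequalities used gives the result. □

**Lemma 2.3** *Let $N=2\cdot9^d+1$. For any $q_0,\dots,q_m\in\mathbb R^d$ there are indices $0=t_0<\dots<t_k=m$ with $k\le N$ and*
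$$\|q_{t_{i+1}}-q_{t_i}\|\ge\|q_{t_{i+1}-1}-q_{t_i}\|,\qquad 0\le i<k.$$

*Proof* While $t_i<m$, let $t_{i+1}\le m$ be the largest index satisfying the inequality; the index $t_i+1$ always does. Put $p_i=q_{t_i}-q_m$. By maximality,
$$\|p_j-p_i\|>\|p_l-p_i\|,\qquad i<j<l\le k.\tag{1}$$
The case $l=k$ gives $\|p_j\|^2>2\langle p_i,p_j\rangle$ for $i<j<k$. In particular, $p_1,\dots,p_{k-1}$ are nonzero.

Cover the unit sphere by $9^d$ sets of diameter at most $1/2$. Suppose that the directions of $p_i,p_j,p_l$, with $1\le i<j<l<k$, lie in one of them. The cosines of their mutual angles are at least $7/8$, so $\|p_j\|>\frac74\|p_i\|$ and $\|p_l\|>\frac74\|p_j\|$. Hence
$$\|p_l-p_i\|>\big(\tfrac74-\tfrac47\big)\|p_j\|>\|p_j\|>\|p_j-p_i\|,$$
contrary to (1). Thus $k-1\le2\cdot9^d$. □

## 3 Formulations, Algorithms and Lower Bounds

We consider the problem of finding $u\in K$ with $F(u,v)\ge0$ for all $v\in K$. The principal case is the variational inequality
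$$\langle Tu,v-u\rangle\ge0,\qquad\forall v\in K.\tag{2}$$
The regularized nonconvex mixed variational inequality of [9] corresponds to
$$F(u,v)=f(u,v)+\varphi(v,u)-\varphi(u,u),\qquad f(u,v)=\langle Tu,v-u\rangle+\frac{\|Tu\|}{2r}\|v-u\|^2,\tag{3}$$
where we take $\varphi$ real-valued. It is assumed in [9] that $\varphi$ is *skew-symmetric*, that is, $\varphi(u,u)+\varphi(v,v)\ge\varphi(u,v)+\varphi(v,u)$. It is also assumed that $T$ is *pseudomonotone with respect to $\varphi$*, that is, $F(u,v)\ge0$ implies $f(v,u)\le\varphi(v,u)-\varphi(u,u)$. Together these make $F$ pseudomonotone.

**Algorithm 3.1** Let $\rho>0$ and $0\le\sigma<1$. Given $u_0\in K$, choose $u_n\in K$, $n\ge1$, such that
$$\rho F(u_n,v)+\langle u_n-u_{n-1},v-u_n\rangle+\frac\sigma2\|u_n-u_{n-1}\|^2\ge0,\qquad\forall v\in K.\tag{4}$$

For (3) with $\sigma=0$, this is [9, Algorithm 3.1]. For (2) with $\sigma=1/r<1$, it is Noor's scheme [9, Algorithm 4.1]. Our lower bounds apply to every sequence satisfying (4). We write
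$$h_n=\|u_n-u_{n-1}\|,\qquad V_n=\sum_{i=1}^nh_i^2,\qquad D_n=\max_{i\le n}\|u_i-u_0\|.$$

**Definition 3.1** The sequence $\{u_n\}$ has *regular steps* iff $0<\inf h_n\le\sup h_n<\infty$. Its *escape exponent* is $\limsup\log\|u_n\|/\log n$.

We begin with the estimate that holds on every set.

**Proposition 3.1** *Let $F$ be pseudomonotone and let $\{u_n\}$ satisfy (4). Then $D_n^2\ge(1-\sigma)V_n$ for all $n$.*

*Proof* Expanding the inner product in (4) shows that
$$F(u_n,v)\le0\quad\Longrightarrow\quad\|u_n-v\|^2\le\|u_{n-1}-v\|^2-(1-\sigma)h_n^2.\tag{5}$$
Hence Lemma 2.2 applies with $c=1-\sigma$. □

**Theorem 3.1** *Let $F$ be continuous and pseudomonotone, and let $\{u_n\}$ satisfy (4). If the problem has a solution, then $\{u_n\}$ converges to a solution. Otherwise $\{u_n\}$ is unbounded. If the steps are regular, then there is no solution and the escape exponent is at least $1/2$.*

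*Proof* If $u$ is a solution, then $\|u_n-u\|$ is nonincreasing by (5). If $\{u_n\}$ is bounded, then $h_n\to0$ by Proposition 3.1, so every cluster point is a solution by (4). Taking $u$ to be such a point gives convergence. The last assertion follows from this and Proposition 3.1. □

For the rest of this section, **$K$ is convex, $T$ is continuous and pseudomonotone, and (2) has no solution**. We translate so that $u_0=0$.

For $x,y\in K$, write $x\rightsquigarrow y$ iff $\langle Tx,y-x\rangle\le0$. For fixed $x$, such points $y$ form a convex set. Put
$$M(R)=\{y\in K:\ x\rightsquigarrow y\ \text{ for all }x\in K\cap B(R)\}.$$

We shall compare $\{u_n\}$ with a sequence of much longer steps. Fix $\ell>0$ and let $q_0=0$. By Lemma 2.1(a), we can choose $q_t$ to solve the variational inequality on $K\cap B(q_{t-1},\ell)$. Since $q_t$ does not solve (2), we have $\|q_t-q_{t-1}\|=\ell$. Let
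$$H_t=\{x:\langle x-q_t,q_t-q_{t-1}\rangle\le0\}.$$

**Lemma 3.1** *Let $x\in K$ and $t\ge1$.*

(a) *If $x\in H_t$, then $x\rightsquigarrow q_t$.*

(b) *If $q_t\rightsquigarrow x$, then $x\notin\operatorname{int}H_t$.*

(c) *If $q_0,\dots,q_m\in B(R)$, then $m\le R^2/\ell^2$.*

*Proof* Let $g(x)=\langle Tq_t,x-q_t\rangle$. If $x\in K\cap\operatorname{int}H_t$, the segment from $q_t$ to $x$ starts in $B(q_{t-1},\ell)$, so $g(x)\ge0$. As $q_{t-1}\in K\cap\operatorname{int}H_t$, this extends by continuity to $K\cap H_t$. Pseudomonotonicity gives (a).

If (b) failed, then $x$ would be a local, hence global, minimizer of $g$ on $K$ with value zero, and $q_t$ would solve (2).

By (b), $q_t\rightsquigarrow x$ implies $\|q_t-x\|^2\le\|q_{t-1}-x\|^2-\ell^2$. Thus (c) follows from Lemma 2.2. □

The next proposition is the main step. Its proof evaluates $T$ at convex combinations of points far from the iterates. The number $N$ is that of Lemma 2.3.

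**Proposition 3.2** *Let $0<\lambda\le1/128$, $\ell=\lambda R$ and $0<\tau\le\beta:=\lambda^{3N+3}$. Let $L$ be a linear subspace such that*
$$\operatorname{dist}(y,L)\le\beta R,\qquad\forall y\in M(\tau R)\cap B(R).\tag{6}$$
*If $q_0,\dots,q_m\in B(R)$, then $\operatorname{dist}(q_m,L)\le\lambda^3R$.*

*Proof* Call $s$ a *width at $t$* if there is a nonempty compact convex set $Q\subset K\cap B(R)\cap B(q_t,\ell/4)$ such that

(i) $\operatorname{dist}(p,L)\le s$ for all $p\in Q$;

(ii) every $x\in K\cap B(R)$ with $\operatorname{dist}(x,L)>s$ satisfies $x\rightsquigarrow p$ for some $p\in Q$.

The set $Q=K\cap B(\tau R)$ shows that $\beta R$ is a width at $0$. Indeed, a point $x$ as in (ii) is not in $M(\tau R)$ by (6). So $\langle Tp,x-p\rangle>0$ for some $p\in Q$, and then $x\rightsquigarrow p$.

Put $\mu=\lambda/8$. Let $s$ be a width at $j$, with set $Q$, and let $j<t\le m$ satisfy $\|q_t-q_j\|\ge\|q_{t-1}-q_j\|$. We claim that
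$$\operatorname{dist}(q_t,L)\le s\quad\text{and}\quad 2s/\mu^2\text{ is a width at }t.\tag{7}$$
The assumption on $t$ means that $B(q_j,\ell/2)\subset H_t$. Thus $Q\subset\operatorname{int}H_t$, and the first claim follows from (ii) and Lemma 3.1(b).

For the second, let $Q^*=(1-\mu)q_t+\mu Q$. This set lies in $K\cap B(R)\cap B(q_t,\ell/4)$ and within distance $s$ of $L$. Moreover, $B(q,\mu\ell/4)\subset H_t$ for all $q\in Q^*$. Fix $x\in K\cap B(R)$ with $\operatorname{dist}(x,L)>2s/\mu^2$, and put
$$x_q=q+\mu^2(x-q)\in K\cap B(R),\qquad q\in Q^*.$$
Since $\|x_q-q\|\le2\mu^2R=\mu\ell/4$, Lemma 3.1(a) gives $x_q\rightsquigarrow q_t$. Since $\operatorname{dist}(x_q,L)>s$, we also have $x_q\rightsquigarrow p$ for some $p\in Q$. Therefore $x_q\rightsquigarrow(1-\mu)q_t+\mu p$.

It follows that the map $q\mapsto\{\bar q\in Q^*:x_q\rightsquigarrow\bar q\}$ has nonempty convex values, and its graph is closed. By Lemma 2.1(b), $x_q\rightsquigarrow q$ for some $q\in Q^*$. As $x_q$ lies strictly between $q$ and $x$, this says that $\langle Tx_q,x-x_q\rangle\ge0$. Hence $x\rightsquigarrow x_q$, and so $x\rightsquigarrow q$. This proves (7).

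Finally, $2/\mu^2\le\lambda^{-3}$. Applying (7) along the indices of Lemma 2.3 gives $\operatorname{dist}(q_m,L)\le\lambda^{-3N}\beta R=\lambda^3R$. □

We can now prove the lower bound for convex sets.

**Theorem 3.2** *For every $d$ there is $c_d\in(0,1)$ with the following property. Let $K\subset\mathbb R^d$ be closed and convex, let $T$ be continuous and pseudomonotone, and suppose that (2) has no solution. If $\{u_n\}$ is generated by Algorithm 3.1 for (2) and $\sup h_n<\infty$, then*
$$V_n\le D_n^{2-c_d}\quad\text{for infinitely many }n.$$
*In particular, if the steps are regular, the escape exponent is at least $1/(2-c_d)>1/2$.*

*Proof* Put $A=6N+7$ and $c_d=1/((d+2)A^{d+1})$. Let $\tau>0$ be small, and set
$$R_j=\tau^{j-d-2},\qquad\beta_j=\tau^{A^{j-d}},\qquad0\le j\le d.$$

*Step 1: choice of a scale and a subspace.* Start with $L_0=\{0\}$. If some $y_j\in M(\tau R_j)\cap B(R_j)$ has $\operatorname{dist}(y_j,L_j)>\beta_jR_j$, put $L_{j+1}=L_j+\mathbb Ry_j$ and continue. The process stops at some index $k\le d$. Put
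$$L=L_k,\quad R=R_k,\quad\beta=\beta_k,\quad\lambda=\beta^{1/(3N+3)},\quad\ell=\lambda R.$$
Then (6) holds and $\tau\le\beta$. As $\tau\to0$, we have $\lambda\to0$ and $\ell\ge1/\tau\to\infty$. We may therefore assume that Proposition 3.2 applies and that $\sup h_n\le\ell/2$.

The vectors $w_j=y_j/R_j$, $j<k$, form a basis of $L$ and have norm at most $1$. The parallelepiped that they span has volume at least $\prod_{j<k}\beta_j\ge\beta^{1/(A-1)}=\lambda^{1/2}$. The vectors of the dual basis therefore have norm at most $\lambda^{-1/2}$. So the orthogonal projection $P_L$ satisfies
$$\|P_Lv\|\le\lambda^{-1/2}\sum_{j<k}|\langle w_j,v\rangle|,\qquad\forall v\in\mathbb R^d.\tag{8}$$

*Step 2: comparison of the two sequences.* By Theorem 3.1 there is a last index $n$ with $D_n\le R/2$, and then $D_n\ge R/4$. Put $i_0=0$. Let $i_t$ be the largest $i\in[i_{t-1},n]$ such that $u_j\in H_t$ for all $i_{t-1}<j\le i$, and put $x_t=u_{i_t}$. By Lemma 3.1(a) and (5),
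$$\|x_t-q_t\|^2+(1-\sigma)(V_{i_t}-V_{i_{t-1}})\le\|x_{t-1}-q_t\|^2.\tag{9}$$
If $i_t<n$, then $u_{i_t+1}\notin H_t$. Since $h_{i_t+1}\le\ell/2$, this gives $\|x_t-q_t\|^2\le\|x_t-q_{t-1}\|^2$. Add this to (9) and write $E_t=\|x_t-q_t\|^2+(1-\sigma)V_{i_t}$. We obtain
$$E_t\le E_{t-1}+2\langle x_t-x_{t-1},q_t-q_{t-1}\rangle,\qquad E_0=0.\tag{10}$$
Let $m$ be the largest index such that $q_0,\dots,q_m\in B(R)$ and $i_m<n$. By Lemma 3.1(c), $m\le\lambda^{-2}\le1/\tau$.

*Step 3: summation.* For $j<k$ we have $R_j\ge R/\tau$ and $y_j\in M(R)$. By (5), $\|x_t-y_j\|\le\|x_{t-1}-y_j\|$, whence
$$\langle w_j,x_t-x_{t-1}\rangle\ge\frac{\|x_t\|^2-\|x_{t-1}\|^2}{2R_j}\ge-\frac{\tau R}8 .$$
The sum of these inner products over $1\le t\le m$ is at most $R/2$, so the sum of their absolute values is at most $R$. By (8),
$$\sum_{t=1}^m\|P_L(x_t-x_{t-1})\|\le d\lambda^{-1/2}R.$$
By Proposition 3.2, the component of $q_t-q_{t-1}$ orthogonal to $L$ has norm at most $2\lambda^3R$ for $t\le m$. Summing (10) yields
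$$E_m\le2d\lambda^{-1/2}R\ell+4m\lambda^3R^2\le6d\lambda^{1/2}R^2.$$
For small $\tau$ this gives $\|q_{m+1}\|\le R/2+\sqrt{E_m}+\ell\le R$. The maximality of $m$ then forces $i_{m+1}=n$, and (9) gives
$$(1-\sigma)V_n\le2E_m+2\ell^2\le14d\lambda^{1/2}R^2.$$
Since $\beta\le\beta_0$ and $R\le\tau^{-d-2}$, we have $\lambda^{1/2}\le R^{-c}$ with $c=1/((d+2)A^d(A-1))>c_d$. As $D_n\ge R/4$, it follows that $V_n\le D_n^{2-c_d}$ for small $\tau$. Letting $\tau\to0$ produces infinitely many such $n$. □

## 4 Nonconvex Variational Inequalities and Sharpness of the Bounds

In this section we show that Theorem 3.2 fails on uniformly prox-regular sets, and that $c_d$ must tend to zero. All our sequences satisfy the exact proximal equation
$$u_n+\rho Tu_n=u_{n-1}.\tag{11}$$
They are therefore generated by Algorithm 3.1 for (2) with any $\sigma$, and also by the regularized method [9, Algorithm 4.2].

The examples are built from one planar spiral. Fix a smooth function $p$ with $p(s)=0$ for $s\le-1$, $p(s)=\sqrt s$ for $s\ge1$, and $0<p'\le9/10$ on $(-1,1]$. In $\mathbb C=\mathbb R^2$, put
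$$\zeta(s)=\tfrac1{10}\,p(s)e^{ip(s)/4},\qquad\pi(s,\bar s)=\langle\zeta(s+1)-\zeta(s),\zeta(s)-\zeta(\bar s)\rangle .$$
Then $|\zeta'|\le1/10$ and $\zeta''$ is bounded. For $s>-1$, the argument of $\zeta'$ is $p/4+\arctan(p/4)$.

**Lemma 4.1** (a) *There is a positive decreasing function $\omega$ on $[1,\infty)$ such that*
$$\frac{\pi(s,\bar s)}{\omega(s)}+\frac{\pi(\bar s,s)}{\omega(\bar s)}>0\quad\text{for all distinct }s,\bar s\ge1.$$

(b) *If $\bar s\le2$ and $s>\max\{\bar s,-1\}$, then $\pi(s,\bar s)>0$.*

(c) *There is $c>0$ such that $|\zeta(s)-\zeta(\bar s)|\ge c\min\{|s-\bar s|,1\}$ for all $s,\bar s\ge0$.*

*Proof* Bars denote values at $\bar s$. For $s\ge1$ let $\delta=\sqrt{s+1}-\sqrt s\in(0,\frac12)$, so that $p=(1-\delta^2)/(2\delta)$. Then $\zeta(s+1)-\zeta(s)=\omega\,(i+\eta/p)\,\zeta(s)$, where
$$\omega=\frac{1+\delta^2}{1-\delta^2}\sin\frac\delta4,\qquad \eta=\frac{(1-\delta^2)\delta}{\sin(\delta/4)}\left(\frac1{1+\delta^2}-\frac{1-\cos(\delta/4)}{2\delta^2}\right).$$
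Clearly $\omega$ increases with $\delta$. The first factor of $\eta$ exceeds $3$, and its logarithmic derivative is less than $-2\delta+\delta/16$. The second factor exceeds $2/3$. It also decreases, because its first term has derivative less than $-\delta$ and its second term has derivative of modulus less than $\delta$. Thus, as functions of $s$, $\omega$ decreases, $\eta$ strictly increases, and $\eta>2$.

In the sum in (a) the rotational terms cancel, and $100$ times the sum equals
$$(\eta-\bar\eta)(p-\bar p)+(\eta\bar p+\bar\eta p)\Big(1-\cos\frac{p-\bar p}4\Big)>0.$$

For (b), suppose first that $s\le8$. Both chords in $\pi(s,\bar s)$ are then nonzero and have arguments in $[0,3/2]$, so their inner product is positive. If $s\ge8$, then $\bar p\le\sqrt2$ and $p^{-2}+\eta^{-2}\le3/8$, so
$$100\,\pi(s,\bar s)/\omega\ge\eta p-\sqrt{2(p^2+\eta^2)}>0.$$

For (c), use $100|\zeta-\bar\zeta|^2=(p-\bar p)^2+4p\bar p\sin^2\frac{p-\bar p}8$. This settles the case $|p-\bar p|\ge1$. Otherwise the right side is at least a constant times $(p-\bar p)^2(1+p\bar p)$, and $(1+p)p'$ is bounded away from zero on $[0,\infty)$. □

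The curve below alternates long outward legs in a plane with short sideways legs. On a sideways leg it approaches all the earlier spirals. This allows it to leave the plane and start a larger spiral without violating pseudomonotonicity.

*Example 4.1* Fix $\varepsilon>0$. Let $\alpha_k$, $k\ge1$, be proportional to $k^{-1-\varepsilon}$, with sum $1/10$. Put $\theta_0=0$, $\theta_k=\alpha_1+\dots+\alpha_k$, and
$$e_k=(\cos\theta_k,\sin\theta_k),\quad f_k=(-\sin\theta_k,\cos\theta_k),\quad a_k=2^{k+4},\quad b_k=\frac{10a_k}{\sin\alpha_k}\ge100a_k.$$
Note that $\langle f_j,e_k\rangle=\sin(\theta_k-\theta_j)$.

Define a step function $w:\mathbb R\to\mathbb R^2$ as follows. Let $w=e_0$ on $(-\infty,0]$. Divide $(0,\infty)$ into consecutive stages $k=1,2,\dots$, each consisting of five consecutive intervals:

| Interval | $I_k^1$ | $I_k^2$ | $I_k^3$ | $I_k^4$ | $I_k^5$ |
|---|---|---|---|---|---|
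| Length | $b_k$ | $b_k$ | $3a_k$ | in $[a_k^2-1,a_k^2]$ | $a_k$ |
| Value of $w$ | $e_{k-1}$ | $e_k$ | $f_k$ | $0$ | $f_k$ |

Let $t_k-2$ be the right endpoint of $I_k^4$. Choose the free lengths so that the numbers $t_k$ are distinct modulo $1$. Define $y$ by $y(0)=0$ and $y'=\psi*w$, where $\psi$ is a smooth probability density supported in $[0,1]$.

Let $S_k=I_k^3\cup I_k^4\cup I_k^5$. Put
$$z(t)=\chi_k(t)\zeta(t_k-t)\ \text{ on }S_k,\qquad z(t)=0\ \text{ outside }\textstyle\bigcup_kS_k.$$
Here $\chi_k$ is a rescaled copy of a fixed smooth cutoff, which rises from $0$ to $1$ on the middle third of $I_k^3$ and satisfies $|\chi_k'|\le2/a_k$. Then
$$|z|\le a_k/9\ \text{ on }S_k,\qquad|z'|\le1/3 .$$
Finally, set
$$\gamma=(y,z):\mathbb R\to\mathbb R^4,\qquad X(t)=\gamma(t)-\gamma(t-1).$$
The map $\gamma$ is smooth, with bounded first and second derivatives.

Let $J_k$ be the closed interval that starts $a_k/2$ before the end of $I_k^3$ and ends at $t_k+2$. For $t\in J_k$ and $s=t_k-t$, we have
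$$z(t)=\zeta(s),\qquad X(t)=\big(\nu(t)f_k,\ \zeta(s)-\zeta(s+1)\big).\tag{12}$$
The function $\nu\ge0$ is nonincreasing in $t$ as long as $s\ge2$, and $\nu=1$ for $s\le0$.

**Lemma 4.2** (a) *If $t-3\le\tau\le t\le\bar t$, then $\langle w(\tau),y(\bar t)-y(t)\rangle\ge0$. Moreover, $\langle f_k,y\rangle$ is nondecreasing from the start of $S_k$ onward.*

(b) *If $t\in S_j$, $\bar t\in S_k$ and $j<k$, then*
$$\langle f_j,y(\bar t)-y(t)\rangle\ge a_k,\qquad\langle f_k,y(t)-y(\bar t)\rangle\ge a_k.$$

(c) *There is $c>0$ such that $\|\gamma(t)-\gamma(\bar t)\|\ge c\min\{|t-\bar t|,1\}$ for all $t,\bar t$. Also, $\|\gamma(t)\|\to\infty$ as $|t|\to\infty$.*

*Proof* (a) From the start of $S_k$ onward, $y'$ is a nonnegative combination of vectors $e_l,f_l$ with $l\ge k$. This proves the second assertion, and the first when $w(\tau)=f_k$. If $w(\tau)=e_k$, only the values $f_l$ with $l>k$ contribute negatively. Each contributes at least $-4a_l$, and is preceded by a gain of at least $(b_l-3)/2$ on $I_l^2$.

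(b) The interval $I_k^2$ contributes at least $(b_k-1)\sin\alpha_k\ge a_k$ to the first inner product. Next, $y(\bar t)-y(t)$ differs from $\int_t^{\bar t}w$ by at most $2$. In the direction $f_k$, each $I_l^1$ with $j<l\le k$ contributes at most $-10a_l$ to this integral. Each such $I_l^2$ contributes at most $0$, and each $S_l$ at most $4a_l$. Hence
$$\langle f_k,y(\bar t)-y(t)\rangle\le4a_j-6a_k+2\le-a_k.$$

(c) Let $g=(1,1)/\sqrt2$. Then $\langle g,y'\rangle\ge0$ everywhere, and $\langle g,y'\rangle\ge1/2$ outside the intervals $I_k^4+[0,1]$. This gives the second assertion. If $t$ and $\bar t$ lie in the same set $J_k\cap(-\infty,t_k]$, the first follows from Lemma 4.1(c). Otherwise, $\langle g,y'\rangle\ge1/2$ on a set of measure at least $\min\{|t-\bar t|,1\}$ between them. □

We now examine all pairs of points of the curve. Put $\Pi(t,\bar t)=\langle X(t),\gamma(\bar t)-\gamma(t)\rangle$.

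**Proposition 4.1** *For $t<\bar t$, at least one of $\Pi(t,\bar t)$ and $\Pi(\bar t,t)$ is positive, except possibly when $t\in J_j$, $\bar t\in J_k$, $j<k$ and $t_j-t=t_k-\bar t$. In that case both are nonnegative. Moreover, $\langle X(t),\gamma'(t)\rangle>0$ for all $t$.*

*Proof* Let $J=\bigcup_kJ_k$.

*Case 1: $t\notin J$ and $z=0$ on $[t-1,t]$.* Here $X(t)=(Y,0)$, where $Y$ is the mean of $y'$ over $[t-1,t]$. It is a convex combination of values of $w$ on $[t-2,t]$. Lemma 4.2(a) gives $\langle y'(\tau),y'(t)\rangle\ge0$ for $\tau\in[t-1,t]$. Since $y'(t)\ne0$, we get $\langle Y,y'(t)\rangle>0$. Thus $\langle Y,y(t^*)-y(t)\rangle>0$ for $t^*$ slightly larger than $t$. The same lemma gives $\langle Y,y(\bar t)-y(t^*)\rangle\ge0$, so $\Pi(t,\bar t)>0$.

*Case 2: any other $t\notin J$.* Then $t$ lies in some $I_k^3$, after its first third and before $J_k$. So $X(t)=(f_k,Z)$ with $|Z|\le1/3$, and $\langle X(t),\gamma'(t)\rangle\ge8/9$. There are three possibilities for $\bar t$:

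- If $\bar t\in I_k^3$, then $\Pi(t,\bar t)\ge\frac89(\bar t-t)>0$.
- If $\bar t\in S_l$ with $l>k$, then $\Pi(t,\bar t)\ge a_l-\frac2{27}a_l>0$ by Lemma 4.2(b).
- Otherwise, $\Pi(t,\bar t)\ge\frac12a_k-\frac2{27}a_k>0$ by Lemma 4.2(a).

*Case 3: $t\in J_j$.* Put $s=t_j-t$. The argument of $\zeta'$ changes by at most $1/2$ on a unit interval. So both the $y$-part and the $z$-part of $\langle X(t),\gamma'(t)\rangle$ are nonnegative. The latter is positive if $s>-1$, and the former is positive otherwise. We distinguish four positions of $\bar t$.

(i) Suppose that $\bar t\notin J$ and $z(\bar t)=0$, or that $\bar t\in J_j$ and $t_j-\bar t\le2$. Put $\bar s=-1$ or $\bar s=t_j-\bar t$, respectively. By (12),
$$\Pi(t,\bar t)=\nu(t)\langle f_j,y(\bar t)-y(t)\rangle+\pi(s,\bar s).$$
The first term is nonnegative. If $s>-1$, the second is positive by Lemma 4.1(b). Otherwise the second vanishes and the first is positive.

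(ii) Suppose that $\bar t\notin J$ and $z(\bar t)\ne0$. Then $\bar t$ is as in Case 2, in a stage $k>j$. Lemma 4.2(b) gives $\Pi(\bar t,t)\ge a_k-\frac2{27}a_k>0$.

(iii) Suppose that $\bar t\in J_j$ and $\bar s=t_j-\bar t>2$. Then
$$\frac{\Pi(t,\bar t)}{\omega(s)}+\frac{\Pi(\bar t,t)}{\omega(\bar s)}=\left(\frac{\nu(t)}{\omega(s)}-\frac{\nu(\bar t)}{\omega(\bar s)}\right)\langle f_j,y(\bar t)-y(t)\rangle+\frac{\pi(s,\bar s)}{\omega(s)}+\frac{\pi(\bar s,s)}{\omega(\bar s)}.$$
This is positive by Lemma 4.1(a), because $\nu(t)\ge\nu(\bar t)$ and $\omega(s)\le\omega(\bar s)$.

(iv) Suppose that $\bar t\in J_k$ with $k>j$, and put $\bar s=t_k-\bar t$. Lemma 4.2(b) gives
$$\Pi(t,\bar t)\ge\nu(t)a_k+\pi(s,\bar s),\qquad\Pi(\bar t,t)\ge\pi(\bar s,s).$$
If $\zeta(s)\ne\zeta(\bar s)$, one of the two values of $\pi$ is positive by Lemma 4.1(a) or (b). Otherwise both values vanish. In that event either $s=\bar s$, or $s\le-1$ and $\nu(t)=1$. □

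**Theorem 4.1** *Let $\varepsilon,\rho>0$ and $0<r<\infty$. There are a closed, connected, uniformly $r$-prox-regular set $K\subset\mathbb R^4$, which is a smoothly embedded line, and a bounded Lipschitz pseudomonotone operator $T:K\to\mathbb R^4$ with the following properties.*

(a) *No $u\in K$ satisfies $-Tu\in N_K^P(u)$.*

(b) *Every $u_0\in K$ starts a sequence in $K$ that satisfies (11), has regular steps, and obeys*
$$\|u_n\|=O\big(\sqrt n\,\log^{1+\varepsilon}n\big).$$

*Proof* Let $K=\gamma(\mathbb R)$ and $T\gamma(t)=-X(t)/\rho$. By Lemma 4.2(c), $\gamma$ is a proper smooth embedding and $T$ is bounded and Lipschitz.

A unit proximal normal $\xi$ at $\gamma(t)$ is orthogonal to $\gamma'(t)$. Write $\Delta=\gamma(\bar t)-\gamma(t)$. If $|t-\bar t|\le1$, the bound on $\gamma''$ gives
$$\langle\xi,\Delta\rangle\le C|t-\bar t|^2\le Cc^{-2}\|\Delta\|^2.$$
Otherwise, $\langle\xi,\Delta\rangle\le\|\Delta\|\le c^{-1}\|\Delta\|^2$. Hence $K$ is uniformly prox-regular, and a dilation gives the prescribed $r$. Pseudomonotonicity and (a) follow from Proposition 4.1.

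The sequence $u_n=\gamma(t+n)$ satisfies (11), and its steps are regular by Lemma 4.2(c). During stage $k\ge2$, the time parameter is at least $a_{k-1}^2-1\ge4^k$, while
$$\|\gamma\|=O(b_1+\dots+b_k)=O(2^kk^{1+\varepsilon}).$$
This proves (b). □

The same orbit occurs under the precise hypotheses used in [9] for the mixed problem.

**Corollary 4.1** *Let $\varepsilon,\rho>0$ and $0<r<\infty$. There are a discrete uniformly $r$-prox-regular set $K_0\subset\mathbb R^4$, a continuous skew-symmetric $\varphi$, and a continuous $T$ that is pseudomonotone with respect to $\varphi$, such that Algorithm 3.1 for (3), with $\sigma=0$, generates a sequence with regular steps and $\|u_n\|=O(\sqrt n\log^{1+\varepsilon}n)$.*

*Proof* Dilate the example so that the points of $K_0=\gamma(\mathbb Z)$ are at least $2r$ apart. Then $K_0$ is uniformly $r$-prox-regular, and every function on it is continuous. The exceptional case of Proposition 4.1 does not occur at integer times. So each pair of distinct points of $K_0$ can be ordered as $(u,v)$ with $\langle Tu,v-u\rangle<0$. For this order, put
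$$\varphi(u,v)=-\varphi(v,u)=\frac{\|Tu\|}{2r}\|u-v\|^2,$$
and let $\varphi=0$ on the diagonal.

Then $F(u,v)=\langle Tu,v-u\rangle<0$ and $F(v,u)\ge\langle Tv,u-v\rangle$. Thus $F$ is pseudomonotone. As $\varphi$ is antisymmetric, it is skew-symmetric, and pseudomonotonicity of $F$ is the same as that of $T$ with respect to $\varphi$. Finally, $F(x,y)\ge\langle Tx,y-x\rangle$ for all $x,y$, so (11) implies (4). □

We return to convex sets. There the iterates can be slowed down by using several planes in rotation.

**Theorem 4.2** *Let $m\ge1$, $\rho>0$, $1<\vartheta<2$ and*
$$\kappa=\frac{\vartheta^m+2}{2(\vartheta^{m-1}+1)}.$$
*There are a bounded continuous pseudomonotone operator $T$ on $K=\mathbb R^{2m+1}$ and a sequence with regular steps that satisfies (11) and $\|u_n\|=O(n^\kappa)$.*

*Proof* Note that $\vartheta/2<\kappa<1$. For $k\ge0$, now put
$$a_k=10^{\vartheta^k},\qquad b_k=a_k^{2\kappa},\qquad\delta_k=a_k^{2\kappa-2},\qquad N_k=\lceil a_k^2\rceil.$$
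Then $\delta_k$ decreases, $a_{k+1}\le b_k$, and
$$\delta_{l-m}b_{l-1}=a_l,\qquad l\ge m.\tag{13}$$

We define $\{u_n\}$ in $\mathbb R\times\mathbb C^m$, starting from $0$. Call the first coordinate the *height*. Stage $k$ changes only the height and the complex coordinate $z$ whose index is congruent to $k$ modulo $m$. It has three parts.

(A) Take $\lceil a_k\rceil$ equal steps of height $1$ that move $z$ from $0$ to $\zeta(N_k)$. Then take $\lceil a_k\rceil$ vertical unit steps.

(B) Move $z$ through $\zeta(N_k-1),\dots,\zeta(1)$ by steps of height $\delta_k$.

(C) Return $z$ to $0$ by one step of height $1$. Then take $\lceil b_k\rceil$ vertical unit steps.

The steps $v_n=u_n-u_{n-1}$ are regular by Lemma 4.1(c). Their complex parts have modulus at most $1/9$, and $|z|\le a_k/9$ in stage $k$. In parts (A) and (B) of stage $k\ge1$, we have $n\ge a_{k-1}^2$ and
$$\|u_n\|\le Cb_{k-1}+\delta_k\min\{n,a_k^2\}=O(n^\kappa).$$
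In part (C), we have $n\ge a_k^2$ and $\|u_n\|\le Cb_k=O(n^\kappa)$.

Regard each part (B) as one *block* of indices, and every other step as a block by itself. We claim that, for each $i\ge1$,
$$\inf\{\langle v_i,u_j-u_i\rangle:\ j\text{ lies in a later block than }i\}>0.\tag{14}$$
This is clear for a vertical step. Let $i$ be any other step, in stage $k$. If $j$ belongs to a later stage $l$ that uses the same complex coordinate, then $l\ge k+m$. By (13), the inner product is at least $\delta_kb_{l-1}-\frac2{81}a_l\ge a_l/2$.

Consider the remaining indices $j$. If $i$ is in part (A), the change in $z$ from $u_i$ to $u_j$ is at most the change in height, so the inner product is at least $8/9$. If $i$ is in part (B) or (C), then $z=0$ at $u_j$, and the inner product is at least $\delta_k$ by Lemma 4.1(b). This proves (14).

Next we choose weights $\epsilon_n>0$, block by block, such that the vectors $g_n=-\epsilon_nv_n$ satisfy
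$$\langle g_i-g_j,u_i-u_j\rangle\ge\|g_i-g_j\|^2,\qquad\forall i,j\ge1.\tag{15}$$
For a new block, take a small $\epsilon>0$. Use the weight $\epsilon$ for a single step, and the weight $\epsilon/\omega(s)$ for the step of part (B) that ends at $\zeta(s)$. For two distinct indices in this block, the left side of (15) is a positive multiple of $\epsilon$ by Lemma 4.1(a), as in Case 3(iii) above. The right side is $O(\epsilon^2)$, so (15) holds for small $\epsilon$.

By (14), we can also require $\langle g_i,u_i-u_j\rangle>\|g_i\|^2$ for all $i$ in the block and all $j$ in later blocks. The same strict inequality, already imposed on the finitely many earlier indices, gives (15) between them and the new block when $\epsilon$ is small.

By (15), the map $u_n\mapsto u_n-2g_n$ is nonexpansive. Extend it by Lemma 2.1(c) to a map $U$, and put $G=(I-U)/2$. Then $G$ is continuous and monotone, and $Gu_n=g_n$. If $Gx=0$, monotonicity would give $\langle v_n,x-u_n\rangle\ge0$ for all $n$, and $\{u_n\}$ would be bounded. So $G$ has no zero.

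The points $u_n$ are distinct and form a closed discrete set. Choose a continuous function $h$ on $\mathbb R^{2m+1}$, with values between two positive constants, such that $h(u_n)=\|v_n\|$. Then $T=hG/(\rho\|G\|)$ satisfies (11). It is pseudomonotone because it is a pointwise positive multiple of a monotone operator. □

*Remark 4.1* The construction also works with $m=1$, $a_0=10$, $a_{k+1}=2^{a_k}$, $\delta_k=1/a_k$ and $b_k=a_ka_{k+1}$, since (13) still holds. At the ends of the parts (B), one then has $D_n=O(\sqrt n\log n)$. So "infinitely many $n$" in Theorem 3.2 cannot be replaced by "all large $n$" when $d\ge3$. In contrast, the bound of Theorem 4.1 holds for all large $n$.

**Corollary 4.2** *For every $d$, we have $\kappa_{\rm c}(d)>1/2$, and $\kappa_{\rm c}(d)\le1/2+O(\log d/d)$ as $d\to\infty$. For every $d\ge4$, we have $\kappa_{\rm p}(d)=1/2$.*

*Proof* The lower bounds are Theorems 3.1 and 3.2. The examples remain valid when their space is embedded in a larger one, so Theorem 4.1 gives the last assertion. For $d\ge7$, take $m=\lfloor(d-1)/2\rfloor$ and $\vartheta=m^{1/(m-1)}$ in Theorem 4.2. Then $\kappa\le\vartheta/2+1/m=1/2+O(\log d/d)$. □

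## 5 Conclusions

We have examined the implicit methods of [8,9] without the assumption that a solution exists. For continuous pseudomonotone problems and regular steps, their escape exponent is at least $1/2$. On convex subsets of $\mathbb R^d$, and for problem (2), it exceeds $1/2$ by a positive amount depending only on $d$, which necessarily tends to zero as $d$ grows. On uniformly prox-regular sets the value $1/2$ is attained from dimension four onward: on a smooth curve for Noor's scheme, and on a discrete set for the mixed problem of [9].

We have not determined the exact value of $\kappa_{\rm c}(d)$, and our constant $c_d$ is much smaller than Theorem 4.2 allows. We also leave open the value of $\kappa_{\rm p}(d)$ in dimensions two and three, and whether the logarithmic factor in Theorem 4.1 is needed.
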